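# Truncated Sequential Random Distortion Testing at the Speed of Wald's Test

Claude

*Autonomous unpublished manuscript*

**Abstract**—Random distortion testing (RDT) decides whether the running mean of an otherwise arbitrary signal, observed in Gaussian noise, stays within $\tau$ of a model value or at least $\tau^+=\tau+\delta$ away from it. The truncated algorithm T-SeqRDT of Khanduri, Pastor, Sharma and Varshney meets prescribed error levels through a union bound, and the question of optimality was left open. We construct a truncated test whose worst-case average stopping time exceeds that of Wald's test for two known constant signals by a vanishing fraction of one sample. This holds as the levels decrease at comparable exponential rates, and at fixed equal levels as $\delta\to0$. For equal levels, we also give a non-asymptotic optimality bound at every truncation time. For observations in $\mathbb R^d$, we show that Wald's value $2\delta^{-2}\log(1/\alpha)$ is asymptotically attainable, at a fixed false alarm level $\alpha$ and vanishing missed detection level, exactly when $\delta\sqrt d/\tau^+\to0$. The main tool is a monotone stopping rule that attains Wald's bound, up to two samples, for Gaussian noise with arbitrary nonsingular covariance.

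**Index Terms**—Truncated sequential testing, random distortion testing, minimax stopping time, sequential probability ratio test, log-concavity.

## I. INTRODUCTION

A detector rarely knows the distribution of the signal it monitors. Guarantees that hold for every signal in a large class are therefore valuable, and it is natural to ask how many additional samples they require.

The benchmark is Wald's sequential probability ratio test (SPRT) [4]. Between two known distributions, it minimizes the average stopping time under both hypotheses [5]. RDT [3] replaces the known distributions by a tolerance on the distance between an unknown signal and a model. Khanduri et al. developed a sequential version [2] and a truncated version, T-SeqRDT [1]. Their main result, [1, Theorem 5.2], bounds the probabilities of false alarm (PFA) and missed detection (PMD) by summing over all sampling times. It is accompanied by [1, Theorem 5.3], which places the average stopping time below the truncation time. Sharper bounds, optimality and vector signals are listed there as open directions.

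Several other lines of work bear on these questions. Time-uniform concentration inequalities [6], [7] apply to running means and avoid the sum over time. At fixed levels, however, they lose a constant factor by guarding both signs of the noise. Their vector versions [8] guard all directions, with a radius that grows with the dimension. Robust sequential tests [9] have minimax properties for shrinking contamination neighborhoods [10] and under Markov assumptions [11]. Those models constrain each observation, whereas RDT constrains only running means. Recent general results on composite hypotheses [12], [13] identify the leading term of the stopping time for i.i.d. data as the level vanishes.

The specific difficulty in RDT is that the sign, or direction, of the running mean may change at every step. A test based on the norm then sees a noise process whose covariance is chosen by the signal. Our contributions are the following.

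- In the scalar model of [1], we replace the union bound by the error probabilities of a test between two constant signals, plus explicit exponentially small terms (Proposition 5.1).
- We deduce an optimality bound for every truncation time at equal levels (Theorem 5.2). In two asymptotic regimes, we determine the minimax average stopping time to within $o(1)$ samples (Theorem 5.3).
- We prove that, for one-sided Gaussian testing with given variances, independent increments are the least favorable covariance up to two samples (Theorem 5.4).
- We obtain a truncated test for vector signals and the exact condition on the dimension under which Wald's constant is attainable (Theorem 5.6).

Section II states the problem and Section III recalls the benchmark. Section IV defines the algorithms and Section V analyzes them. Sections VI and VII contain a comparison and conclusions. Auxiliary results are proved in the appendices.

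*Notation:* The standard normal density and upper tail are $\varphi$ and $\bar\Phi$, and $\bar\Phi(z_\alpha)=\alpha$. We write $\langle U\rangle_N=N^{-1}\sum_{n\le N}U_n$, $a\wedge b=\min(a,b)$, $a_+=\max(a,0)$, $\operatorname{sign}0=1$ and $\inf\emptyset=\infty$. Also,
$$\mathrm{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.$$

## II. PROBLEM STATEMENT

We observe $Y_n=\Xi_n+X_n\in\mathbb R^d$, where the $X_n$ are i.i.d. $\mathcal N(0,I_d)$ and independent of the process $\Xi$. Given $\xi_0$, $N_0\ge1$ and $0<\tau<\tau^+$, we test
$$\begin{cases}\mathcal H_0:\ \forall N\ge N_0,\quad \|\langle\Xi\rangle_N-\xi_0\|\le\tau\quad\text{(a.s.)},\\ \mathcal H_1:\ \forall N\ge N_0,\quad \|\langle\Xi\rangle_N-\xi_0\|\ge\tau^+\quad\text{(a.s.)}.\end{cases}\tag{1}$$
For $d=1$, this is problem (5) of [1] under its Assumption 2.1. That problem also imposes an upper bound $\tau_H\ge\tau^+$ under $\mathcal H_1$. All our results hold with or without it.

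A test consists of an almost surely finite stopping time $T$ and a decision, and may be randomized. It is *truncated* if $T$ is bounded. Let $\mathbb P_{\rm FA}$ and $\mathbb P_{\rm MD}$ be its worst-case error probabilities, and let $\overline{\mathbb E}_i[T]$ be the supremum of $\mathbb E[T]$ over $\mathcal H_i$. For $\alpha,\beta\in(0,1/2)$, the class $\mathcal C(\alpha,\beta)$ contains the tests with $\mathbb P_{\rm FA}\le\alpha$ and $\mathbb P_{\rm MD}\le\beta$.

We take $\xi_0=0$ and set
$$\delta=\tau^+-\tau,\qquad \bar\tau=\frac{\tau+\tau^+}2,\qquad S_N=\sum_{n\le N}Y_n=M_N+B_N,$$
where $M_N$ and $B_N$ are the partial sums of the signal and the noise. In proving upper bounds, we condition on $\Xi$ and treat $M$ as deterministic.

## III. THE SPRT BENCHMARK

Let $\mathbb P_0$ and $\mathbb P_1$ correspond to the constant scalar signals $\tau$ and $\tau^+$. Their log-likelihood ratio is $\delta(S_N-\bar\tau N)$. The SPRT stops at the first time $T_{\rm SPRT}$ at which this quantity leaves $(-b_0,b_1)$, where $b_0,b_1>0$.

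Every test for (1) also tests these two signals, placed on a coordinate axis. The classical results therefore give the following.

**Proposition 3.1 ([4], [5]):** Every test in $\mathcal C(\alpha,\beta)$ satisfies
$$\overline{\mathbb E}_1[T]\ge\frac{2\,\mathrm{kl}(1-\beta,\alpha)}{\delta^2},\qquad \overline{\mathbb E}_0[T]\ge\frac{2\,\mathrm{kl}(1-\alpha,\beta)}{\delta^2}.\tag{2}$$
If $\alpha,\beta$ are the error probabilities of an SPRT, then also $\overline{\mathbb E}_i[T]\ge\mathbb E_i[T_{\rm SPRT}]$ for $i=0,1$.

## IV. ALGORITHMS

### A. Scalar observations

Choose a truncation time $H$, integer starting times $n_0,n_1\in[N_0,H]$, and thresholds $\lambda_L(N)\le0\le\lambda_H(N)$. The thresholds may be infinite, and both equal zero at $N=H$. For $s=\pm1$, set
$$\begin{aligned}\sigma_0(s)&=\inf\{N\in[n_0,H]:sS_N-\bar\tau N\le\lambda_L(N)\},\\ \sigma_1(s)&=\inf\{N\in[n_1,H]:sS_N-\bar\tau N>\lambda_H(N)\}.\end{aligned}$$
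Write $\sigma_i=\sigma_i(1)$. The *reference test* stops at $\sigma=\sigma_0\wedge\sigma_1\le H$ and decides $\mathcal H_i$ if $\sigma=\sigma_i$. It is *symmetric* if $n_0=n_1$ and $\lambda_L=-\lambda_H$.

Our algorithm estimates the sign of the signal and then keeps it fixed. Under $\mathcal H_1$, a later change of sign requires one very large sample, which is detected separately.

**Algorithm 1.** Choose $g\in(0,\tau^+)$ and put $n=n_0\wedge n_1$.

1. Set $T_0=n_0$ if $|S_{n_0}|<(\tau^+-g)n_0$, and $T_0=\sigma_0(\operatorname{sign}S_{n_0})$ otherwise.
2. Set $T_1=\infty$ if $|S_{n_1}|<gn_1$, and $T_1=\sigma_1(\operatorname{sign}S_{n_1})$ otherwise.
3. Set $J=\inf\{N>n:|Y_N|>(2N-1)\bar\tau\}$.
4. Stop at $T=T_0\wedge T_1\wedge J\wedge H$. Accept $\mathcal H_0$ if $T=T_0<J$, and reject it otherwise.

### B. Balanced thresholds

For $d\ge2$, the direction can turn gradually, so a different method is needed. We first build a stopping rule for correlated noise.

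Let $(G_k)_{k\ge1}$ be a centered Gaussian sequence with nonsingular covariance matrices and $\operatorname{Var}G_k\le k$. Fix $\gamma>0$ and $\alpha\in(0,1)$. Let $\mathbb Q_\theta$ be the law of $Z_k=\theta\gamma k+G_k$.

Put $Z_0=0$ and interpolate $Z$ linearly. Divide each interval $[k-1,k]$ into
$$\left\lceil 16k(k+1)(4k+\gamma^2)/(\alpha\gamma^2)\right\rceil$$
equal parts. This gives a grid $0=t_0<t_1<\cdots$ with increments $\Delta_j=Z_{t_j}-Z_{t_{j-1}}$. For $\theta\in\{0,1\}$, the second moment of $Z_k-Z_{k-1}$ is at most $4k+\gamma^2$. Hence
$$\sum_j\mathbb E_{\mathbb Q_\theta}[\Delta_j^2]\le\alpha\gamma^2/16.\tag{3}$$

Let $A_0$ be the whole space. Given $A_{j-1}$, define
$$f_j(y)=\alpha\,\mathbb Q_1[A_{j-1},Z_{t_j}\ge y]-\mathbb Q_0[A_{j-1},Z_{t_j}\ge y].$$
Let $\lambda_j$ be the smallest zero of $f_j$ in $(-\infty,\infty]$, and put
$$E_j=A_{j-1}\cap[Z_{t_j}\ge\lambda_j],\qquad A_j=A_{j-1}\setminus E_j.$$
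The *balanced rule* is $\nu_\alpha(Z)=\lceil\inf\{t_j:Z_{t_j}\ge\lambda_j\}\rceil$.

**Proposition 4.1:** The thresholds are well defined. For $j\ge1$,
$$\mathbb Q_0(E_j)=\alpha\,\mathbb Q_1(E_j).\tag{4}$$
For $j\ge0$ and all real $y$,
$$\alpha\,\mathbb Q_1[A_j,Z_{t_j}\ge y]\le\mathbb Q_0[A_j,Z_{t_j}\ge y].\tag{5}$$
The rule $\nu_\alpha$ is a stopping time and is nonincreasing in each $Z_k$. Its thresholds up to time $k$ are measurable functions of the covariance of $G_1,\dots,G_k$.

PROOF: The function $f_j$ is continuous and vanishes at $+\infty$. If (4) holds for all earlier indices, then $f_j(-\infty)=\alpha-1<0$. Thus $\lambda_j$ exists and (4) holds at $j$.

Inequality (5) is immediate for $j=0$ and for $y\ge\lambda_j$. For $y<\lambda_j$, its left side minus its right side is $f_j(y)-f_j(\lambda_j)<0$.

The interpolation weights are nonnegative, and $Z_t$ uses only $Z_1,\dots,Z_{\lceil t\rceil}$. This gives monotonicity and the stopping property. Measurability follows by induction, since $\lambda_j\le y$ exactly when $\sup_{y'\le y}f_j(y')\ge0$. ■

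### C. Vector observations

We split the data into two independent copies by adding and subtracting artificial noise, a device known as data fission [14]. One copy supplies the direction, and the other is tested along it.

Choose $\kappa\in(0,1)$, an integer spacing $m\ge N_0$, a number of looks $K$, a margin $x>0$ and nominal levels $\alpha_0,\beta_0$. Let $\chi\le\sqrt{d-1}$ be the mean norm of a standard normal vector in $\mathbb R^{d-1}$. Define
$$r_k=\tau^+\sqrt{\kappa km},\qquad y_k^+=\frac{(\chi-x)_+}{r_k+x},\qquad y_k^-=\frac{\chi+x}{r_k-x},$$
$$c_k^\pm=\big(1+(y_k^\pm)^2\big)^{-1/2},\qquad \delta'=\min_{k\le K}(\tau^+c_k^--\tau c_k^+),\qquad \gamma=\delta'\sqrt{(1-\kappa)m}.$$
We require $r_1>x$ and $\delta'>0$.

**Algorithm 2.** Generate an independent copy $\tilde B$ of $B$.

1. At time $km$, compute
$$S_k'=S_{km}+\sqrt{\tfrac{1-\kappa}{\kappa}}\,\tilde B_{km},\qquad S_k''=S_{km}-\sqrt{\tfrac{\kappa}{1-\kappa}}\,\tilde B_{km},$$
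$$u_k=\frac{S_k'}{\|S_k'\|},\qquad Z_k=\sqrt{\tfrac{1-\kappa}{m}}\,\big(u_k^\top S_k''-\tau km\,c_k^+\big).$$
2. Using the covariance $(j\wedge k)\,u_j^\top u_k$, run the balanced rules $\nu_{\alpha_0}(Z)$ and $\nu_{\beta_0}\big((\gamma k-Z_k)_k\big)$.
3. Stop when either rule stops. Reject $\mathcal H_0$ if the first rule has stopped, and accept it otherwise.
4. If neither has stopped by look $K$, stop and reject $\mathcal H_0$ exactly when $Z_K>\gamma K/2$.

## V. ANALYSIS

### A. Error probabilities and stopping time for scalar observations

Put
$$\zeta_n=2\sum_{N>n}\bar\Phi\big(\delta(N-\tfrac12)\big),\qquad \eta_n=\zeta_n+\bar\Phi(\tau^+\sqrt n/2).$$

**Proposition 5.1 (Bounds for Algorithm 1):**

(i) For every choice of the parameters,
$$\begin{aligned}\mathbb P_{\rm FA}&\le\mathbb P_0[\sigma_1\le H]+\bar\Phi(g\sqrt{n_1})+2\bar\Phi(\delta\sqrt H/2)+\zeta_n,\\ \mathbb P_{\rm MD}&\le\mathbb P_1[\sigma_0\le H]+\bar\Phi(g\sqrt{n_0})+\zeta_n,\\ \overline{\mathbb E}_i[T]&\le\mathbb E_i[\sigma_i\wedge H]+H\big(\bar\Phi((\tau^+-g)\sqrt{n_i})+\zeta_n\big).\end{aligned}$$

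(ii) Let $n_0=n_1=n$ and $g=\tau^+/2$. Then $\mathbb P_{\rm FA}$ and $\mathbb P_{\rm MD}$ exceed the error probabilities of the reference test under $\mathbb P_0$ and $\mathbb P_1$ by at most $\eta_n$. If the reference test is symmetric, then also $\overline{\mathbb E}_i[T]\le\mathbb E_i[\sigma]+H\eta_n$.

PROOF: Raising the observed path advances $\sigma_1$ and delays $\sigma_0$. We use this monotonicity throughout.

*Under $\mathcal H_0$.* For $N>n$ we have $|\Xi_N|\le(2N-1)\tau$, so $\mathbb P[J<\infty]\le\zeta_n$. Let $s_i=\operatorname{sign}M_{n_i}$. Then
$$s_iS_{n_i}\ge s_iB_{n_i},\qquad s_iS_N\le\tau N+s_iB_N\quad(N\ge N_0).\tag{6}$$
Outside an event of probability $\bar\Phi(g\sqrt{n_1})$, we have $s_1S_{n_1}>-gn_1$. Then either $T_1=\infty$ or the estimated sign is $s_1$, so $T_1\ge\sigma_1(s_1)$. In the same way, $T_0\le\sigma_0(s_0)$ outside an event of probability $\bar\Phi((\tau^+-g)\sqrt{n_0})$.

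A false alarm requires $J<\infty$, $T_1\le H$ or $T_0>H$. The last event forces $|B_H|>\delta H/2$. The walk $\tau N+s_iB_N$ has law $\mathbb P_0$, so (6) gives the claims in (i) under $\mathcal H_0$.

In case (ii), $s_0=s_1$ and the two exceptional events coincide. Outside this event and $[J<\infty]$, the algorithm either accepts at time $n$ or agrees with the reference test applied to $s_0S$. The error bound follows from (6). For the stopping time, apply Lemma A.1 to $\bar\tau N-s_0S_N$, whose mean is at least $\delta N/2$, and sum the tail probabilities.

*Under $\mathcal H_1$.* By symmetry, assume $M_n>0$. Let $F$ be the first $N>n$ with $M_N<0$. If $F$ is finite, then $|\Xi_F|\ge(2F-1)\tau^+$. Thus $\mathbb P[J>F]\le\zeta_n$ in all cases.

Replace $M_N$ by $\tau^+N$ for $N\ge F$, and set $J=\infty$ in the algorithm. The data before time $F$ are unchanged. On the original event $[J\le F]$, the modification therefore cannot decrease $T$, and it preserves every acceptance of $\mathcal H_0$. It suffices to analyze the modified problem and add $\zeta_n$ to the exceptional probabilities.

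Now $S_N\ge\tau^+N+B_N$ for all $N\ge n$. Hence $T_0=\sigma_0$ except with probability $\bar\Phi(g\sqrt{n_0})$, and $T_1=\sigma_1$ except with probability $\bar\Phi((\tau^+-g)\sqrt{n_1})$. Monotonicity gives (i). In case (ii), the two exceptional events coincide, and monotonicity and Lemma A.1 finish the proof. ■

### B. Optimality for scalar observations

Consider tests with $T\le H$. Let $V(\alpha,H)$ be the infimum of $\max_i\mathbb E_i[T]$ over such tests of $\mathbb P_0$ against $\mathbb P_1$ with both errors at most $\alpha$. Let $V_{\rm RDT}(\alpha,H)$ be the infimum of $\max_i\overline{\mathbb E}_i[T]$ over such tests in $\mathcal C(\alpha,\alpha)$.

**Theorem 5.2 (Every truncation time):** For $d=1$ and $N_0\le n\le H$,
$$V(\alpha,H)\le V_{\rm RDT}(\alpha,H)\le V(\alpha-\eta_n,H)+n+H\eta_n.$$

PROOF: The first inequality holds because constant signals are allowed in (1).

For the second, take a test admissible for $V(\alpha-\eta_n,H)$. If there is none, there is nothing to prove. Postpone its decision until time $n$, at a cost of at most $n$ samples. Let $(e,t)$ be its error probability and mean stopping time, averaged over $\mathbb P_0$ and $\mathbb P_1$.

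For $a_1,a_2\ge0$, minimize $a_1e+a_2t$ over tests with $n\le T\le H$ by backward induction. At posterior probability $\pi$, stopping costs $a_1\min(\pi,1-\pi)$. The cost of continuing is nonnegative, concave in $\pi$ and symmetric about $1/2$. The continuation region is therefore a symmetric interval, possibly empty. Thus a symmetric reference test is optimal.

The pairs attained by symmetric reference tests form a compact set, being a continuous image of $[0,\infty]^{H-n}$. By the separating hyperplane theorem, some finite mixture of these tests has a pair no larger than $(e,t)$ in either coordinate. A symmetric test performs identically under $\mathbb P_0$ and $\mathbb P_1$. Apply Proposition 5.1(ii) to each component of the mixture. ■

For fixed $\tau$ and $N_0$, the choice $n=\lceil\delta^{-1}\log(1/\delta)\rceil$ makes $\eta_n$ smaller than every power of $\delta$ as $\delta\to0$. By (2), $V$ is at least of order $\delta^{-2}$. When the truncation time can be chosen, the term $n$ disappears as well.

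**Theorem 5.3 (Minimax stopping time):** Let $d=1$, and fix $\tau>0$ and $N_0$. Let $\alpha,\beta$ be the error probabilities of the SPRT with thresholds $-b_0,b_1$. Consider either regime:

(a) $\tau^+$ is fixed, $\ell=b_0+b_1\to\infty$, and $b_0/b_1$ is bounded away from $0$ and $\infty$;

(b) $b_0=b_1$ is fixed and $\ell=\delta^{-1/2}\to\infty$.

Then there are $c>0$ and truncated tests in $\mathcal C(\alpha,\beta)$ such that
$$\overline{\mathbb E}_i[T]\le\mathbb E_i[T_{\rm SPRT}]+O(e^{-c\ell}),\qquad i=0,1.$$
By Proposition 3.1, these tests are minimax under both hypotheses simultaneously, up to $O(e^{-c\ell})$ samples.

PROOF: Call a quantity *negligible* if it is $O(e^{-c\ell})$ for some $c>0$. Below, $H$ is polynomial in $\ell$, so multiplication by $H$ preserves negligibility.

Changing measure gives $\alpha=(1-\beta)e^{-b_1}\mathbb E_1[e^{-\Lambda}\mid\text{reject}]$, where $\Lambda$ is the overshoot of the log-likelihood ratio. The mean excess of a Gaussian variable over a level decreases with the level. Hence $\mathbb E_1[\Lambda\mid\text{reject}]\le\delta+\delta^2/2$. Jensen's inequality and the symmetric argument yield
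$$\alpha\asymp e^{-b_1},\qquad\beta\asymp e^{-b_0}.\tag{7}$$

Use Algorithm 1 with thresholds $-b_0/\delta$ and $b_1/\delta$ before time $H$. We will show that it satisfies the stopping time bound and has errors at most $(1+p/2)\alpha$ and $(1+p/2)\beta$, with $p$ negligible.

This suffices. With probability $p$, use instead the fixed-sample test that rejects when $|S_H|>\bar\tau H$. Its errors are at most $2\bar\Phi(\delta\sqrt H/2)$, which will be below $(\alpha\wedge\beta)/2$ for large $\ell$. Since $(1-p)(1+p/2)+p/2\le1$, the mixture belongs to $\mathcal C(\alpha,\beta)$. Its additional cost $pH$ is negligible.

*Regime (a).* Since $\tau>0$, we can choose $g\in(\delta,\tau^+)$ and $\omega\in(\delta^2/g^2,1)$. Set $n_i=\lceil2\omega b_i/\delta^2\rceil$ and $H=\lceil8\ell/\delta^2\rceil$. Then
$$\bar\Phi(g\sqrt{n_i})\le e^{-\omega g^2b_i/\delta^2},\qquad 2\bar\Phi(\delta\sqrt H/2)\le e^{-\ell},\qquad\zeta_n=O(e^{-c\ell^2}).$$
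If $\sigma_1<H$, either the SPRT rejects or the log-likelihood ratio climbs from $-b_0$ or below to $b_1$. Under $\mathbb P_0$, the latter has probability at most $e^{-\ell}$ by the maximal inequality for the likelihood ratio martingale. Including the decision at time $H$ gives $\mathbb P_0[\sigma_1\le H]\le\alpha+2e^{-\ell}$. Similarly, $\mathbb P_1[\sigma_0\le H]\le\beta+2e^{-\ell}$. Proposition 5.1(i) and (7) give the required error bounds.

Under $\mathbb P_i$, we have $\sigma_i\wedge H\le T_{\rm SPRT}$ whenever the SPRT decides correctly at a time at least $n_i$. Its error probability is negligible. A correct decision before $n_i$ has probability at most
$$\mathbb P\Big[\delta\max_{N<n_i}B_N\ge(1-\omega)b_i\Big]\le e^{-(1-\omega)^2b_i/(4\omega)}.$$
The stopping time bound now follows from Proposition 5.1(i).

*Regime (b).* Take $n_0=n_1=\lceil\delta^{-3/2}\rceil$, $H=\lceil\delta^{-3}\rceil$ and $g=\tau^+/2$. Then $\eta_n$ and $\bar\Phi(\delta\sqrt H/2)$ are negligible, and $\alpha=\beta$ stays away from zero by (7).

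Before time $n$, the log-likelihood ratio has variance and absolute mean at most $1/\ell$. The Gaussian maximal inequality shows that $\mathbb P_i[T_{\rm SPRT}<n]$ is negligible. At time $H-1$, its variance and absolute mean are both of order $\ell^2$, so $\mathbb P_i[T_{\rm SPRT}\ge H]$ is negligible. Outside these two events, the reference test agrees with the SPRT. Proposition 5.1(ii) completes the proof. ■

### C. Wald's bound for arbitrary covariance

**Theorem 5.4 (The balanced rule):** In the setting of Section IV-B, let $Z_k=a_k+G_k$ with $(a_k)$ deterministic.

(i) If $a_k\le0$ for all $k$, then $\mathbb P[\nu_\alpha<\infty]\le\alpha$.

(ii) If $a_k\ge\gamma k$ for all $k$, then $\mathbb E[\nu_\alpha]\le2\gamma^{-2}\log(1/\alpha)+2$.

PROOF: By monotonicity, it suffices to consider $\mathbb Q_0$ in (i) and $\mathbb Q_1$ in (ii). Summing (4) proves (i).

Taking $y=\gamma t_j/2$ in (5) gives
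$$\mathbb Q_1(A_j)\le\mathbb Q_1[Z_{t_j}<y]+\alpha^{-1}\mathbb Q_0[Z_{t_j}\ge y]\le(1+\alpha^{-1})e^{-\gamma^2t_j/8}.$$
Thus the rule stops almost surely under $\mathbb Q_1$.

*Step 1: the stopping cells are convex.* Fix an integer $k$. Write $Z_i=v_i^\top\Gamma$ for $i\le k$, where $v_1,\dots,v_k$ is a basis of $\mathbb R^k$. Under $\mathbb Q_\theta$, take $\Gamma\sim\mathcal N(\theta\mu,I_k)$, with $\mu$ defined by $v_i^\top\mu=\gamma i$. Interpolation and convexity of the squared norm give
$$Z_t=v_t^\top\Gamma,\qquad v_t^\top\mu=\gamma t,\qquad\|v_t\|^2\le t\qquad(t\le k).$$
For $t_j\le k$, the cell $E_j$ is an intersection of half-spaces. We omit the null cells, which are the same for every $\theta$. Put
$$q_j=\mathbb Q_1(E_j),\qquad w_j=\mathbb E_{\mathbb Q_1}[\Gamma\mid E_j]-\mathbb E_{\mathbb Q_0}[\Gamma\mid E_j],\qquad D_j=v_{t_j}^\top w_j.$$
Then
$$\tfrac12\|\mu-w_j\|^2\ge\gamma v_{t_j}^\top(\mu-w_j)-\tfrac12\gamma^2\|v_{t_j}\|^2\ge\tfrac12\gamma^2t_j-\gamma D_j.$$
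Apply Lemma A.2 to $E_j$ and use (4). Multiplying by $q_j$ and summing gives
$$\log\frac1\alpha\ge\partial_\theta\mathbb Q_\theta[\nu_\alpha\le k]\Big|_{\theta=1}+\frac{\gamma^2}2\sum_{t_j\le k}t_jq_j-\gamma\sum_{t_j\le k}q_jD_j.\tag{8}$$
The derivative is nonnegative because the rule is monotone.

*Step 2: the overshoots almost cancel.* Let $O_j=(Z_{t_j}-\lambda_j)_+$. By (4),
$$q_jD_j=\mathbb E_{\mathbb Q_1}[O_j;A_{j-1}]-\alpha^{-1}\mathbb E_{\mathbb Q_0}[O_j;A_{j-1}].$$
Put $h=\gamma/8$ and $\phi_j=(Z_{t_{j-1}}-\lambda_j-h)_+$. Since $|\Delta_j|\le h+\Delta_j^2/(4h)$,
$$O_j\le2h\,\mathbf 1_{[Z_{t_j}\ge\lambda_j]}+\phi_j+\frac{\Delta_j^2}{4h},\qquad \phi_j\le O_j+\frac{\Delta_j^2}{4h}.$$
Integrating (5), at index $j-1$, over $y\ge\lambda_j+h$ gives
$$\mathbb E_{\mathbb Q_1}[\phi_j;A_{j-1}]\le\alpha^{-1}\mathbb E_{\mathbb Q_0}[\phi_j;A_{j-1}].$$
Consequently,
$$q_jD_j\le2hq_j+\frac{\mathbb E_{\mathbb Q_1}[\Delta_j^2]+\alpha^{-1}\mathbb E_{\mathbb Q_0}[\Delta_j^2]}{4h}.$$
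By (3), these bounds sum to at most $\gamma/4+\gamma/4=\gamma/2$.

Substitute this in (8) and let $k\to\infty$. We obtain $\sum_jt_jq_j\le2\gamma^{-2}\log(1/\alpha)+1$. Rounding up to an integer adds at most one. ■

*Remark 1:* If $G$ is a standard Gaussian random walk, Wald's inequality gives $\mathbb E_{\mathbb Q_1}[\nu]\ge2\gamma^{-2}\log(1/\alpha)$ for every rule satisfying (i). No other admissible covariance is harder by more than two samples.

*Remark 2:* Recursive calibration of Gaussian boundaries is standard in group sequential testing [15]. Independent increments can also be restored by linear combinations [16]. Their weights may be negative, however, which destroys the monotonicity needed here. The idea for Theorem 5.4 came from a related static comparison, the Wills functional inequality $\log\mathbb E\sup_te^{G_t-\operatorname{Var}(G_t)/2}\le\mathbb E\sup_tG_t$ [17].

### D. Error probabilities and stopping time for vector observations

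**Proposition 5.5 (Bounds for Algorithm 2):** Let $p=2Ke^{-x^2/2}$. Then $T\le Km$, and
$$\mathbb P_{\rm FA}\le\alpha_0+\bar\Phi(\gamma\sqrt K/2)+p,\qquad \overline{\mathbb E}_1[T]\le\frac{2\log(1/\alpha_0)}{(1-\kappa)\delta'^2}+m(2+Kp).$$
The same bounds hold for $\mathbb P_{\rm MD}$ and $\overline{\mathbb E}_0[T]$ with $\beta_0$ in place of $\alpha_0$.

PROOF: The Gaussian processes $S'$ and $S''$ are uncorrelated, hence independent. Given $S'$, we therefore have $Z_k=a_k+G_k$, where
$$a_k=\sqrt{(1-\kappa)/m}\,\big(u_k^\top M_{km}-\tau km\,c_k^+\big)$$
and $G$ has covariance $(j\wedge k)u_j^\top u_k$. This covariance is nonsingular, because each $G_k$ contains a fresh increment of variance one.

Put $r=\|M_{km}\|\sqrt{\kappa/(km)}$. Decomposing the noise in $S_k'$ along and across $M_{km}$ gives
$$u_k^\top M_{km}=\|M_{km}\|\frac{r+\xi}{\sqrt{(r+\xi)^2+\Upsilon^2}}.$$
Here $\xi$ is standard normal and $\Upsilon$ is the norm of a standard normal vector in $\mathbb R^{d-1}$. By Gaussian concentration, each of $\pm\xi$ and $\pm(\Upsilon-\chi)$ exceeds $x$ with probability at most $e^{-x^2/2}$.

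Under $\mathcal H_0$, we have $r\le r_k$. If $\xi\le x$ and $\Upsilon\ge\chi-x$, the fraction is at most $c_k^+$, so $a_k\le0$. Under $\mathcal H_1$, we have $r\ge r_k$. If $\xi\ge-x$ and $\Upsilon\le\chi+x$, the fraction is at least $c_k^-$, so $a_k\ge\gamma k$.

The appropriate inequality thus holds for all $k\le K$, outside an $S'$-measurable event of probability at most $p$. Extend the model beyond $K$ with independent increments and admissible means, which does not affect the algorithm. Apply Theorem 5.4 conditionally to $Z_k$ and to $\gamma k-Z_k$. The terminal decision adds at most $\bar\Phi(\gamma\sqrt K/2)$ to each error. The exceptional event adds at most $p$ to each error and $Kmp$ to each mean stopping time. ■

### E. Tuning and the role of the dimension

Let $\varrho=\delta\sqrt d/\tau^+$.

**Theorem 5.6 (Sharp condition on the dimension):** Fix $\alpha,\beta\in(0,1/2)$.

(i) For every $\varepsilon>0$ there is $\varrho_0=\varrho_0(\alpha,\beta,\varepsilon)>0$ with the following property. If $\varrho\le\varrho_0$, Algorithm 2 can be tuned to belong to $\mathcal C(\alpha,\beta)$ and satisfy
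$$\overline{\mathbb E}_1[T]\le\frac{2(\log(1/\alpha)+\varepsilon)}{\delta^2}+3N_0,\qquad \overline{\mathbb E}_0[T]\le\frac{2(\log(1/\beta)+\varepsilon)}{\delta^2}+3N_0.$$

(ii) For every $\varrho_1>0$ there is $c=c(\alpha,\varrho_1)>0$ such that, if $\varrho\ge\varrho_1$, every test in $\mathcal C(\alpha,\beta)$ satisfies
$$\overline{\mathbb E}_1[T]\ge\frac{2(\mathrm{kl}(1-\beta,\alpha)+c)}{\delta^2}.$$

PROOF: Part (ii) is proved in Appendix B. For (i), take $\kappa\le1/3$ and set
$$m=\max(N_0,\lceil\kappa/\delta^2\rceil),\qquad\alpha_0=(1-\kappa)\alpha,\qquad\beta_0=(1-\kappa)\beta.$$
Choose $K$ with $\bar\Phi(\sqrt{\kappa K}/4)\le\kappa(\alpha\wedge\beta)/2$. Then choose $x$ with $p\le\kappa(\alpha\wedge\beta)/2$ and $Kp\le1$. The implied constants below depend only on $\kappa,\alpha,\beta$.

We have $r_k\ge\kappa\tau^+/\delta=\kappa\sqrt d/\varrho$. For small $\varrho$, it follows that $r_1>x$, that $y_k^-=O(\varrho)$, and that
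$$0\le y_k^--y_k^+\le\frac{2x(r_k+\chi)}{r_k^2-x^2}=O(\delta/\tau^+).$$
The derivative of $(1+y^2)^{-1/2}$ has absolute value at most $y$. Therefore $1-c_k^-=O(\varrho^2)$ and $c_k^+-c_k^-=O(\varrho\delta/\tau^+)$. This gives
$$\delta'=\min_k\big(\delta c_k^--\tau(c_k^+-c_k^-)\big)\ge\delta(1-O(\varrho)).$$
For small $\varrho$, we obtain $\delta'\ge(1-\kappa)\delta$ and $\gamma^2\ge\kappa(1-\kappa)^3\ge\kappa/4$. Proposition 5.5 now gives the required levels and
$$\overline{\mathbb E}_1[T]\le\frac{2\log(1/\alpha_0)}{(1-\kappa)^3\delta^2}+\frac{3\kappa}{\delta^2}+3N_0.$$
The same bound holds under $\mathcal H_0$ with $\beta_0$. It remains to take $\kappa$ small enough. ■

Combining both parts with (2) gives the following criterion. Along any sequence of problems with $N_0\delta^2\to0$,
$$\lim_{\beta\to0}\ \limsup\ \frac{\delta^2}2\inf_{\mathcal C(\alpha,\beta)}\overline{\mathbb E}_1[T]=\log\frac1\alpha\quad\Longleftrightarrow\quad\varrho\to0,$$
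where the upper limit is taken along the sequence.

## VI. COMPARISON AND DISCUSSION

Consider T-SeqRDT under the constant signal $\tau$, in the notation of [1]. At each of its $W^*$ early looks, the statistic falls outside the thresholds with probability $\alpha/w_H+\beta/w_L$. The tuning [1, (28)] has $w_H,w_L\ge W^*$. Hence the test reaches its truncation time with probability at least $1-\alpha-\beta$. By the Neyman–Pearson lemma, that time is at least $(z_\alpha+z_\beta)^2/\delta^2$. Thus T-SeqRDT satisfies
$$\overline{\mathbb E}_0[T]\ge(1-\alpha-\beta)(z_\alpha+z_\beta)^2/\delta^2.$$

A stronger competitor follows from the time-uniform bound [6], [7]
$$\mathbb P[\exists N:|B_N|\ge\delta N/2+b/\delta]\le2e^{-b}.$$
For $\alpha=\beta$, it compares $\delta(|S_N|-\bar\tau N)$ with $\pm b$, where $b=\log(2/\alpha)$. Under either constant signal, Wald's Brownian formula gives $\delta^2\mathbb E[T]\to2b\tanh(b/2)$ as $\delta\to0$.

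The table evaluates these formulas and our results for $\delta^2\max_i\overline{\mathbb E}_i[T]$, in the limit $\delta\to0$ with $\tau$, $N_0$ and $d$ fixed.

| $\alpha=\beta$ | 0.05 | 0.01 | 0.001 |
|---|---|---|---|
| T-SeqRDT, lower bound | 9.74 | 21.21 | 38.12 |
| Time-uniform test, lower bound | 7.02 | 10.49 | 15.19 |
| Theorem 5.6, any $d$, upper bound | 5.99 | 9.21 | 13.82 |
| Theorem 5.3, $d=1$ | 5.30 | 9.01 | 13.79 |
| Lower bound (2) for every test | 5.30 | 9.01 | 13.79 |

As $\alpha=\beta\to0$, the ratio of the first row to the optimum tends to four.

The two algorithms differ greatly in computational cost. Algorithm 1 needs only a running sum and a few comparisons per sample. Algorithm 2 needs Gaussian probabilities of polyhedra, and we do not claim that it is computationally efficient.

## VII. CONCLUSION AND PERSPECTIVES

In the regimes of Theorem 5.3, robustness to every signal allowed by scalar RDT costs a vanishing fraction of one sample relative to the SPRT. For vector signals, Wald's constant remains attainable exactly when $\delta\sqrt d/\tau^+\to0$.

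Two questions remain open. When both levels are fixed and either $d\ge2$ or $\alpha\ne\beta$, our upper and lower constants are $\log(1/\alpha)$ and $\mathrm{kl}(1-\beta,\alpha)$. They differ by about $2.3\%$ at $\alpha=\beta=0.01$, and we have not closed this gap. The exact minimax value is also unknown when $\delta\sqrt d/\tau^+$ stays away from zero at fixed levels.

## APPENDIX A

We use two published facts. The Gaussian measure of a translate of a convex set is log-concave in the translation [18]. A Gaussian vector with identity covariance, conditioned on a convex set of positive measure, has covariance at most the identity [19].

**Lemma A.1:** Let $B$ be a standard Gaussian random walk, $\mu>0$ and $c_n,\dots,c_N\in[0,\infty]$. On the set $\{a:a_k\ge\mu k\text{ for all }k\}$, the function
$$\Pi(a)=\mathbb P\big[|B_k+a_k|<c_k,\ n\le k\le N\big]$$
is maximal at $a^*=(\mu k)_k$.

PROOF: We may assume that all $c_k>0$. Then $\Pi$ is positive, smooth and log-concave. It suffices to show that $\partial_k\Pi(a^*)\le0$ for each $k$. This derivative vanishes if $c_k=\infty$.

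Otherwise, it equals $f(-c_k)-f(c_k)$, where $f$ is the density of $B_k+\mu k$ on the event that all other constraints hold. Removing the drift by a change of measure gives $f=e^{-\mu^2N/2}f_0h$. Here $f_0$ is the density of $B_k$ on the event that $|B_j|<c_j$ for $n\le j<k$, which is even, and
$$h=\mathcal K_{k+1}\cdots\mathcal K_N\,e^{\mu\,\cdot},\qquad \mathcal K_j\phi(w)=\int_{-c_j}^{c_j}\varphi(y-w)\phi(y)\,dy.$$
Each $\mathcal K_j$ preserves parity. For odd $\phi$,
$$\mathcal K_j\phi(w)=\int_0^{c_j}\big(\varphi(y-w)-\varphi(y+w)\big)\phi(y)\,dy,$$
so it also preserves nonnegativity on $[0,\infty)$. The odd part of $h$ is the image of $\sinh(\mu\,\cdot)$. Therefore $h(c_k)\ge h(-c_k)$, as required. ■

**Lemma A.2:** Let $\Gamma\sim\mathcal N(\theta\mu,I_k)$ under $\mathbb Q_\theta$, and let $E$ be convex with positive measure. Put $w=\mathbb E_{\mathbb Q_1}[\Gamma\mid E]-\mathbb E_{\mathbb Q_0}[\Gamma\mid E]$. Then
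$$\log\frac{\mathbb Q_1(E)}{\mathbb Q_0(E)}\ge\partial_\theta\log\mathbb Q_\theta(E)\Big|_{\theta=1}+\frac12\|\mu-w\|^2.$$

PROOF: Let $\psi(y)=\log\mathbb E_{\mathbb Q_0}[e^{y^\top\Gamma};E]$. Its Hessian is the covariance of $\mathcal N(y,I_k)$ conditioned on $E$, so it lies between $0$ and $I_k$. Also, $w=\nabla\psi(\mu)-\nabla\psi(0)$. As in the standard co-coercivity argument for smooth convex functions,
$$\psi(0)+\nabla\psi(0)^\top(\mu-w)\le\psi(\mu-w)\le\psi(\mu)-\nabla\psi(\mu)^\top w+\tfrac12\|w\|^2.$$
Rearranging gives
$$\psi(\mu)-\psi(0)-\tfrac12\|\mu\|^2\ge(\nabla\psi(\mu)-\mu)^\top\mu+\tfrac12\|\mu-w\|^2.$$
This is the claim, since $\log\mathbb Q_\theta(E)=\psi(\theta\mu)-\theta^2\|\mu\|^2/2$. ■

## APPENDIX B

Let $U$ be uniform on the unit sphere of $\mathbb R^d$, and put $\Psi(y)=\log\mathbb E[e^{yU_1}]$.

**Lemma B.1:** For $y\ge0$, we have $\Psi'(y)\le y/d$. For each $C>0$ there is $c_C>0$, independent of $d$, such that $\Psi''\ge c_C/d$ on $[0,Cd]$.

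PROOF: The first claim follows termwise from the power series, using
$$\mathbb E[U_1^{2k+2}]=\frac{2k+1}{d+2k}\,\mathbb E[U_1^{2k}].$$
For $d=1$, the second follows from $\Psi''=\cosh^{-2}$.

For $d\ge2$, let $W$ have density proportional to $e^{yw}(1-w^2)^{(d-3)/2}$ on $(-1,1)$. Put $v=\operatorname{Var}W=\Psi''(y)$ and $q=\mathbb E[1-W^2]$. Integration by parts gives
$$\mathbb E[(1-W^2)f'(W)]=\mathbb E\big[\big((d-1)W-y(1-W^2)\big)f(W)\big].$$
Taking $f=1$ gives $\mathbb E[W]=yq/(d-1)$, which lies in $[0,1]$. Taking $f(w)=w-\mathbb E[W]$ gives
$$q=(d-1)v+y\operatorname{Cov}(W^2,W)\le(d-1+2y)v.$$
For $y\le Cd$, we conclude that
$$1=v+(\mathbb E[W])^2+q\le v+(1+2C)q\le(1+2C)(1+4C)\,d\,v.\qquad■$$

PROOF OF THEOREM 5.6(ii): Let $\mathbb M_0$ and $\mathbb M_1$ correspond to the signals $\Xi_n=\tau U$ and $\Xi_n=\tau^+U$. Expectations below are under $\mathbb M_1$. Since $\mathrm{kl}(1-\beta,\alpha)\le\log(1/\alpha)$, we may take $c\le1$ and assume
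$$\delta^2\mathbb E[T]/2\le\log(1/\alpha)+1.\tag{9}$$

The relative entropy between the joint laws of $U$ and the stopped data is $\delta^2\mathbb E[T]/2$. The two posterior densities of $U$ are proportional to $e^{\tau^+u^\top S_T}$ and $e^{\tau u^\top S_T}$. With $R=\|S_T\|$, their relative entropy is
$$I(R)=\int_\tau^{\tau^+}(s-\tau)R^2\Psi''(sR)\,ds.$$
The chain rule and data processing give
$$\delta^2\mathbb E[T]/2\ge\mathrm{kl}(1-\beta,\alpha)+\mathbb E[I(R)].\tag{10}$$

We first show that $R$ is often large. By Lemma B.1, the log-likelihood ratio of the stopped data satisfies
$$\Psi(\tau^+R)-\Psi(\tau R)-\delta\bar\tau T\le\delta\bar\tau\,(R^2/d-T).$$
Thus an observable event contained in $[R^2\le dT]$ is no more likely under $\mathbb M_1$ than under $\mathbb M_0$.

Put $a=1/2-\alpha$ and $t=a^2/\delta^2$. By Pinsker's inequality, the two laws of the first $\lfloor t\rfloor$ observations differ by at most $a/2$ in total variation. Splitting according to whether $T\le t$, we obtain
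$$\mathbb M_1\big[\text{reject and }(T\le t\text{ or }R^2\le dT)\big]\le\alpha+a/2.$$
Rejection has probability at least $1/2$ under $\mathbb M_1$. Hence $\mathbb M_1[R^2>dt]\ge a/2$.

In the other direction, Wald's second identity gives $\mathbb E[R]\le\tau^+\mathbb E[T]+\sqrt{d\,\mathbb E[T]}$. By (9) and $\varrho\ge\varrho_1$, the ratio $\tau^+\mathbb E[R]/d$ is bounded in terms of $\alpha$ and $\varrho_1$. Markov's inequality gives $C=C(\alpha,\varrho_1)$ with $\mathbb M_1[\tau^+R>Cd]\le a/4$.

With probability at least $a/4$, both $R^2>dt$ and $\tau^+R\le Cd$ hold. On this event, Lemma B.1 yields $I(R)\ge c_Ca^2/2$. Substitution in (10) proves the claim with $c=\min(1,c_Ca^3/8)$. ■

## REFERENCES

[1] P. Khanduri, D. Pastor, V. Sharma, and P. K. Varshney, "Truncated sequential non-parametric hypothesis testing based on random distortion testing," *IEEE Trans. Signal Process.*, vol. 67, no. 15, pp. 4027–4042, 2019.

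[2] P. Khanduri, D. Pastor, V. Sharma, and P. K. Varshney, "Sequential random distortion testing of non-stationary processes," *IEEE Trans. Signal Process.*, vol. 67, no. 21, pp. 5450–5462, 2019.

[3] D. Pastor and Q.-T. Nguyen, "Random distortion testing and optimality of thresholding tests," *IEEE Trans. Signal Process.*, vol. 61, no. 16, pp. 4161–4171, 2013.

[4] A. Wald, "Sequential tests of statistical hypotheses," *Ann. Math. Statist.*, vol. 16, pp. 117–186, 1945.

[5] A. Wald and J. Wolfowitz, "Optimum character of the sequential probability ratio test," *Ann. Math. Statist.*, vol. 19, pp. 326–339, 1948.

[6] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Ann. Math. Statist.*, vol. 41, pp. 1397–1409, 1970.

[7] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon, "Time-uniform Chernoff bounds via nonnegative supermartingales," *Probab. Surveys*, vol. 17, pp. 257–317, 2020.

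[8] B. Chugg, H. Wang, and A. Ramdas, "Time-uniform confidence spheres for means of random vectors," *Trans. Mach. Learn. Res.*, 2025, arXiv:2311.08168.

[9] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, vol. 36, pp. 1753–1758, 1965.

[10] P. X. Quang, "Robust sequential testing," *Ann. Statist.*, vol. 13, pp. 638–649, 1985.

[11] M. Fauß, A. M. Zoubir, and H. V. Poor, "Minimax optimal sequential hypothesis tests for Markov processes," *Ann. Statist.*, vol. 48, pp. 2599–2621, 2020.

[12] S. Agrawal, A. Ram, and A. Ramdas, "On stopping times of power-one sequential tests: Tight lower and upper bounds," arXiv:2504.19952.

[13] R. Degenne and G. Serré, "The optimal rates of sequential testing and bandit identification," arXiv:2612.05673, 2026.

[14] J. Leiner, B. Duan, L. Wasserman, and A. Ramdas, "Data fission: Splitting a single data point," *J. Amer. Statist. Assoc.*, vol. 120, 2025.

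[15] E. Slud and L. J. Wei, "Two-sample repeated significance tests based on the modified Wilcoxon statistic," *J. Amer. Statist. Assoc.*, vol. 77, pp. 862–868, 1982.

[16] A. A. Tsiatis and M. Davidian, "Independent increments and group sequential tests," arXiv:2506.15599, 2025.

[17] R. A. Vitale, "The Wills functional and Gaussian processes," *Ann. Probab.*, vol. 24, pp. 2172–2178, 1996.

[18] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.

[19] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, pp. 366–389, 1976.
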